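\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Dh}{\mathrm{D}_{1/2}}
\newcommand{\De}{\mathrm{D}^{\varepsilon}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\Ich}{\mathrm{I}_{\mathrm{ch}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\We}{\mathcal{W}_{\varepsilon}}
\newcommand{\Eni}{E_{\mathrm{ni}}}
\newcommand{\Eseq}{E_{\mathrm{seq}}}
\newcommand{\Efull}{E_{\mathrm{full}}}

\title{Locally Private Change-Point Localization with Unknown Distributions:\\ Exact Exponents and the Role of Data Retention}
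\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a change point can be localized under $\varepsilon$-local differential privacy when the pre- and post-change distributions are unknown members of an arbitrary compact family. We give single-letter characterizations of all achievable exponential tails of the localization error, for every $\varepsilon$ and for three classes of protocols: non-interactive, interactive with short data retention, and interactive with long data retention. The same formulas give the minimax localization rates, up to factors depending only on $\varepsilon$. With short retention the answer is a multivariate Hellinger transform, and it is not invariant under time reversal. For distributions on $d\to\infty$ symbols at total variation distance at least $\delta$, the three exponents are asymptotic to $\delta^2\sinh^2(\varepsilon/2)/d$, twice this value, and $-\log(1-\delta^2\tanh^2(\varepsilon/2))$. In a private stream, dating a departure from the uniform distribution is harder than dating a return to it by a factor of order $d$. The proofs combine a tensorization inequality for fully interactive protocols, a feedback rule for choosing mechanisms, and a closed-form change-point estimator with the optimal tail.
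\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose that a software vendor collects one error code from each of a long sequence of devices. Each code is randomized on the device to ensure local differential privacy (LDP). At some point a faulty update alters the distribution of the codes, and weeks later an engineer wants to know when this happened. This is an offline change-point detection (CPD) problem.

The engineer does not know the two distributions in advance. That may seem harmless, since she can estimate both from the long stretches of reports on either side of the change. However, a private report carries information mainly about the question that the mechanism asked. The reports that date the change were collected close to it, at a time when nobody knew which question would matter.

Three designs are available. The vendor can fix the mechanisms beforehand, adapt them to earlier reports, or have devices retain their data so that they can be queried later. We determine what each design can achieve.

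\subsection{Related Work}

Our starting point is the work of Yadav, Cadir, Shkel and Gastpar~\cite{yadav}, who treat a known pair $(P,Q)$ and non-interactive mechanisms. They show that the maximum-likelihood (GLRT) estimator has error exponent at least the Chernoff information $\Ich$, and that no estimator exceeds $2\Ich$. They also show that privacy costs a factor of order $\tanh^2(\varepsilon/2)$. Optimal mechanisms for a known pair are described in~\cite{kov,ghazi}. Locally private CPD with unknown distributions has been studied at the level of rates for online regression~\cite{berrett} and for networks~\cite{li}. For central privacy, see~\cite{cummings,canonne}. We know of no earlier exact exponent for locally private localization with unknown distributions, and of no separation between the three designs.

Large-deviation optimality at one prescribed tolerance is classical~\cite{korostelev,puhalskii}. We ask instead for one algorithm that is accurate at all tolerances. Hayashi~\cite{hayashi} drew this distinction for non-regular location families, and bounded the second criterion by the R\'enyi divergence of order $1/2$. Lemma~\ref{lem:tail} is a finite-sample form of that idea.

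Interaction improves sample complexity by at most a constant factor in simple testing~\cite{joseph,kazemi}, and sequential interaction does so in high-privacy uniformity testing~\cite{acharya}. In quickest detection with controlled sensing, an unknown post-change law from a finite family costs nothing to first order~\cite{veeravalli}. Our results show that localization behaves differently.

The closest work in technique concerns fixed-length active testing, where feedback can improve error exponents~\cite{nitinawarat}. Vijayan~\cite{vijayan} expresses the optimal exponent through a Hamilton--Jacobi equation and obtains achievable exponents from Blackwell approachability~\cite{blackwell}. Our functional $\Psi$ is, up to normalization, the Hamiltonian of that equation. Here, asking for accuracy at all tolerances makes the underlying target convex, and this is why a single-letter answer exists.

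\subsection{Our Contributions}

\noindent$\bullet$ \textbf{Exact exponents for every family.} Theorem~\ref{thm:main}, our main result, lists all functions $R$ for which the error tail $e^{-\alpha R(P,Q)}$ is achievable simultaneously over the family. It does so for each of the three designs. For short retention, the minimax exponent is
\[
\Eseq=\inf_{P}\ \inf_{\pi}\ \sup_{W}\ -2\log\sum_y\sqrt{PW(y)\,\exp \EE_{Q\sim\pi}\log QW(y)} .
\]
Here $\pi$ is a prior on the laws that may follow $P$, and $W$ is an $\varepsilon$-LDP mechanism for a single user. The converse allows arbitrary interaction among the users who still hold their data.

\smallskip
\noindent$\bullet$ \textbf{Minimax rates.} In each design, the smallest achievable tolerance at error probability $\beta$ has order $\log(1/\beta)/E$, where $E$ is the corresponding exponent. The implied constants do not depend on the family (Corollary~\ref{cor:rates}).

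\smallskip
\noindent$\bullet$ \textbf{Cost of privacy.} We evaluate the exponents on large alphabets with sharp constants (Theorem~\ref{thm:large}). The dimension-free behavior found for known pairs survives under long retention. Otherwise a factor of order $d$ is lost, of which feedback recovers exactly a factor of two.

\smallskip
\noindent$\bullet$ \textbf{An estimator with the optimal tail.} For a known pair without privacy, a linear-time estimator attains the exponent $\Dh(P,Q)$ at all tolerances, which is best possible (Theorem~\ref{thm:np}). For symmetric pairs this doubles the GLRT guarantee of~\cite{yadav}.

\section{Background}

\subsection{Notations and Preliminaries}

The sample space $\mathcal X$ is any measurable space, and $\mu g=\int g\,d\mu$. The Bhattacharyya coefficient and the R\'enyi divergence of order $1/2$ are
\[
\BC(P,Q)=\int\sqrt{dP\,dQ},\qquad \Dh(P,Q)=-2\log\BC(P,Q).
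\]
We use the standard facts that $\Dh$ is additive over products, does not increase under processing, and satisfies
\begin{equation}\label{eq:lecam}
\tfrac12\BC^2\le 1-\TV,\qquad \BC^2\le 1-\TV^2 .
\end{equation}

Fix $\varepsilon\in(0,\infty)$. Let $\mathcal C$ be the cone of measurable $g:\mathcal X\to[0,\infty)$ with $g(x)\le e^\varepsilon g(x')$ for all $x,x'$. A mechanism $W$ with finitely many outputs is $\varepsilon$-LDP if each column $W_y=W(y|\cdot)$ lies in $\mathcal C$. We write $\We$ for the set of these mechanisms and discard zero columns. The output law is $PW$, so that $PW(y)=PW_y$.

\subsection{Problem setting: Offline CPD with unknown distributions}

Let $\Theta$ be a set of pairs $\theta=(P_\theta,Q_\theta)$ with $P_\theta\ne Q_\theta$. The distance between two pairs is the larger of the two total variation distances, and we assume that $\Theta$ is compact. Examples are a single pair, all pairs on $d$ symbols with $\TV\ge\delta$, and unit-variance Gaussians with bounded, separated means.

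The observations $X_1,\dots,X_n$ are independent, with $X_i\sim P_\theta$ for $i<k$ and $X_i\sim Q_\theta$ for $i\ge k$. Both $\theta$ and $k$ are unknown. Since the laws must be learned, we assume that $k\in\mathcal K=\{\Delta,\dots,n-\Delta\}$ for a given margin $\Delta$. For an integer-valued estimator $\widehat k$ and an integer tolerance $\alpha\ge0$, put
\[
\beta_\theta(\alpha)=\max_{k\in\mathcal K}\PP_{k,\theta}\big(|\widehat k-k|>\alpha\big).
\]
In asymptotic statements, $A_n$ is the largest tolerance of interest, and we assume
\begin{equation}\label{eq:regime}
A_n\to\infty,\qquad A_n+\log n=o(\Delta_n),\qquad \Delta_n\le n/3 .
\end{equation}

\begin{definition}[Achievable profile]
A \emph{profile} is a continuous function $R:\Theta\to[0,\infty)$. A sequence of algorithms \emph{achieves} $R$ if
\[
\beta_\theta(\alpha)\le\exp\big(-\alpha R(\theta)+o(A_n)\big)
\]
uniformly over $\theta\in\Theta$ and $0\le\alpha\le A_n$.
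\end{definition}

\subsection{CPD with Local Differential Privacy}

User $i$ receives $X_i$ at time $i$. The analyst draws a public seed and then converses with the users. The transcript so far determines the current time, the next speaker and the query. Users have independent private randomness and may speak repeatedly. Seeds and messages take finitely many values, and conversations have bounded length. An \emph{algorithm} is such a protocol together with an estimator based on its transcript.

\begin{definition}[Privacy and retention]
A protocol is \emph{$\varepsilon$-LDP} if changing one observation changes the probability of each transcript by a factor of at most $e^\varepsilon$. It has \emph{retention $w$} if user $i$ speaks only at times in $[i,i+w]$. It is \emph{non-interactive} if each user speaks once, on arrival, through a mechanism determined by her index and the seed.
\end{definition}

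Retention $0$ is sequential interaction~\cite{duchi} in order of arrival. Retention $n$ is full interaction~\cite{joseph}. In our algorithms each user speaks at most once.

A \emph{prior} $\pi$ is a finitely supported distribution on pairs, and $\pi R=\sum_\theta\pi_\theta R(\theta)$. It is \emph{anchored} if all pairs in its support have the same pre-change law. Define
\begin{align*}
\Phi(\pi)&=\sup_{W\in\We}\sum_\theta\pi_\theta\,\Dh(P_\theta W,Q_\theta W),\\
\Psi(\pi,W)&=-2\log\sum_y\prod_\theta\big(P_\theta W_y\cdot Q_\theta W_y\big)^{\pi_\theta/2},
\qquad \Psi(\pi)=\sup_{W\in\We}\Psi(\pi,W).
\end{align*}
H\"older's inequality gives $\Phi\le\Psi$. At a point mass both equal $\De(\theta)=\sup_{W\in\We}\Dh(P_\theta W,Q_\theta W)$. If $\pi$ is anchored at $P$, Jensen's inequality under $PW$ gives
\begin{equation}\label{eq:kl}
\Psi(\pi,W)\le\sum_\theta\pi_\theta\,\KL(PW\|Q_\theta W)\le\varepsilon .
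\end{equation}

The three designs will correspond to three conditions on a profile:
\begin{enumerate}
\item[(N)] $\pi R\le\Phi(\pi)$ for every prior $\pi$ on $\Theta$;
\item[(S)] $\pi R\le\Psi(\pi)$ for every anchored prior $\pi$ on $\Theta$;
\item[(F)] $R(\theta)\le\De(\theta)$ for every $\theta\in\Theta$.
\end{enumerate}
Each implies the next, and (F) implies $R\le\varepsilon$. The largest constant profiles satisfying them are
\[
\Eni=\inf_\pi\Phi(\pi)\ \le\ \Eseq=\inf_{\pi\text{ anchored}}\Psi(\pi)\ \le\ \Efull=\inf_\theta\De(\theta).
\]

\section{Non-Private CPD}

\subsection{Finite sample lower bounds}

Accuracy at all tolerances forces a large divergence between two candidate locations.

\begin{lemma}\label{lem:tail}
Let $m\ge1$, $K\ge1$ and $R\ge0$. Suppose that two data laws $\PP,\PP'$ and a possibly randomized estimator satisfy
\[
\PP(|\widehat k-k|>\alpha)\le Ke^{-\alpha R},\qquad \PP'(|\widehat k-k-m|>\alpha)\le Ke^{-\alpha R}
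\]
for all integers $0\le\alpha<m$. Then $\Dh(\PP,\PP')\ge(m-2)R-2\log\big((m+1)K\big)$.
\end{lemma}

For raw data with a change at $k$ or at $k+m$, the divergence is $m\Dh(P,Q)$. Hence no exponent above $\Dh(P,Q)$ is achievable.

\subsection{Tilted estimator: finite sample guarantees}

Algorithm~\ref{alg:tilt} averages the maximizer of $l(j)+sj$ over the drifts $s\in[-h,h]$. The GLRT uses only $s=0$.

\begin{algorithm}[H]
\caption{Tilted estimator $(Z,h)$}\label{alg:tilt}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Scores $Z_j$ indexed by a finite interval of integers, tilt $h>0$.
\STATE Compute $l(j)=\sum_{i\ge j}Z_i$ for every index $j$.
\STATE \textbf{Output:} $\widetilde\jmath=\dfrac1{2h}\Big(\max_j\,[l(j)+hj]-\max_j\,[l(j)-hj]\Big)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tilt}
Let the scores be independent, let $j^\star$ be an index, and let $K\ge1$. Suppose that
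\[
\EE e^{Z_j/2}\le e^{-h/2}\ \ (j<j^\star),\qquad
\EE e^{-Z_{j^\star}/2}\le Ke^{-h/2},\qquad
\EE e^{-Z_j/2}\le e^{-h/2}\ \ (j>j^\star).
\]
Then $\PP(|\widetilde\jmath-j^\star|\ge a)\le(1+K)e^{-ha}$ for every real $a$.
\end{lemma}

\begin{theorem}\label{thm:np}
Let $P\neq Q$ be known and mutually absolutely continuous. Run Algorithm~\ref{alg:tilt} with $Z_i=\log\frac{dQ}{dP}(X_i)$ and $h=\Dh(P,Q)$, and round to a nearest integer $\widehat k$. For every $k\in\{1,\dots,n\}$ and every integer $\alpha\ge0$,
\[
\PP_k\big(|\widehat k-k|>\alpha\big)\le 2e^{-(\alpha+1/2)\Dh(P,Q)} .
\]
\end{theorem}

The proofs for this section are in Appendix~\ref{app:np}. One always has $\Ich\le\Dh\le2\Ich$, with equality on the right for symmetric pairs such as a Gaussian mean shift.

\section{Private CPD: minimax lower bounds}

\subsection{Tensorization under full interaction}

The probability of a partial transcript $\tau$ has the usual product form
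\begin{equation}\label{eq:rect}
\PP(\tau\mid x_1,\dots,x_n)=g_0^\tau\prod_{i=1}^n g_i^\tau(x_i).
\end{equation}
Here $g_0^\tau$ is the probability of the seed. The factor $g_i^\tau(x)$ is the probability that user $i$, holding $x$ and receiving the queries in $\tau$, gives the answers in $\tau$. We keep only those $\tau$ that have positive probability for some input. Privacy then forces $g_i^\tau\in\mathcal C\setminus\{0\}$.

\begin{lemma}\label{lem:tensor}
For $\phi:\mathcal C\to[0,\infty)$ with $\phi(0)=0$, let $\kappa(\phi)=\inf_{W\in\We}\sum_y\phi(W_y)$. For any such $\phi_1,\dots,\phi_n$ and any $\varepsilon$-LDP protocol, the sum over complete transcripts satisfies
\[
\sum_\tau g_0^\tau\prod_{i=1}^n\phi_i(g_i^\tau)\ \ge\ \prod_{i=1}^n\kappa(\phi_i).
\]
\end{lemma}

For sequential protocols and the Hellinger affinities of one pair, this is~\cite[Lemma~3]{kazemi}. We pass to convex envelopes so that users can be revisited without any loss.

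\subsection{Minimax lower bounds under $\varepsilon$-LDP}

From now on, $\PP_{k,\theta}$ denotes the law of the transcript.

\begin{theorem}\label{thm:conv}
Let $k<k+m$ belong to $\mathcal K$. Every $\varepsilon$-LDP protocol and every prior $\pi$ satisfy
\[
\sum_\theta\pi_\theta\,\Dh(\PP_{k,\theta},\PP_{k+m,\theta})\le
\begin{cases}
m\,\Phi(\pi)&\text{if the protocol is non-interactive},\\
(m+2w)\,\Psi(\pi)&\text{if it has retention $w$ and $\pi$ is anchored},\\
m\,\De(\theta)&\text{if $\pi$ is the point mass at $\theta$}.
\end{cases}
\]
\end{theorem}

\emph{Proof sketch.} The likelihood ratio between the two locations stops changing once the $m$ users between them have discarded their data. By then at most $w$ further users have arrived. We stop the protocol at that time and apply H\"older's inequality and Lemma~\ref{lem:tensor}. Appendix~\ref{app:conv} contains the proofs for this section.

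\begin{corollary}\label{cor:conv}
Let $2\alpha+1\le n-2\Delta$. For any $\varepsilon$-LDP algorithm, even one designed for this $\alpha$, the error $\sup_\theta\beta_\theta(\alpha)$ is at least
\[
\tfrac14e^{-(2\alpha+1)\Eni},\qquad \tfrac14e^{-(2\alpha+1+2w)\Eseq},\qquad \tfrac14e^{-(2\alpha+1)\Efull}
\]
for non-interactive, retention-$w$ and unrestricted protocols, respectively.
\end{corollary}

\section{Private CPD: finite sample guarantees}

\subsection{The Hellinger transform as a design criterion}

A \emph{scheme} $\Gamma$ of length $b$ queries $b$ users in order, once each. Each mechanism lies in $\We$ and is determined by the scheme's earlier reports. Let $\Gamma_P$ be the law of its transcript for i.i.d.\ data from $P$, and define its \emph{rate} by
\[
R_\Gamma(\theta)=\tfrac1b\,\Dh(\Gamma_{P_\theta},\Gamma_{Q_\theta}).
\]

We need one scheme whose rate is large for many pairs at once. Large localization errors come from stretches of reports that fit both laws of some pair. With feedback, a scheme can notice such a stretch while it is forming and concentrate on that pair. Algorithm~\ref{alg:fb} does this with multiplicative weights~\cite{freund}.

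\begin{algorithm}[H]
\caption{Feedback scheme $(\Theta_0,R,b)$}\label{alg:fb}
\begin{algorithmic}[1]
\STATE \textbf{Input:} A set $\Theta_0$ of $J$ pairs, targets $R:\Theta_0\to[0,\infty)$, length $b$.
\STATE Set $\gamma=\varepsilon^{-1}\sqrt{\log(J+1)/b}$, and $a_\theta=1$ for all $\theta\in\Theta_0$.
\FOR{$t=1$ \textbf{to} $b$}
\STATE Let $\pi_\theta\propto a_\theta^\gamma$. Choose $W\in\We$ with $\Psi(\pi,W)\ge\pi R-\gamma\varepsilon^2/4$.
\STATE Query user $t$ through $W$ and receive $y$.
\STATE Multiply each $a_\theta$ by $u_\theta(y)=\big(e^{R(\theta)}\,P_\theta W_y\cdot Q_\theta W_y\big)^{1/2}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fb}
If $\pi R\le\Psi(\pi)$ for every prior on $\Theta_0$, then Algorithm~\ref{alg:fb} defines a scheme with
\[
R_\Gamma(\theta)\ge R(\theta)-3\varepsilon\sqrt{\log(J+1)/b}\qquad\text{for all }\theta\in\Theta_0.
\]
Conversely, the rates of any fully interactive $\varepsilon$-LDP protocol $\Gamma$ on $b$ users, defined in the same way, satisfy $\pi R_\Gamma\le\Psi(\pi)$ for every prior.
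\end{theorem}

The proof is in Appendix~\ref{app:fb}.

\subsection{Private CPD with unknown distributions}

Algorithm~\ref{alg:main} uses a sparse set of users to learn the distributions and runs a scheme on each block of the remaining users. Let $\mathcal P$ be the compact set of all laws that occur in $\Theta$. Appendix~\ref{app:ub} specifies the inputs and the selection rule in step~4. If a step refers to a missing epoch or has $h\le0$, an arbitrary choice is made.

\begin{algorithm}[H]
\caption{Private CPD with unknown distributions}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} A finite list of schemes of length $b$, a mechanism $V\in\We$, an integer $L$, a profile $R$, and $\eta>0$.
\STATE Cut the users into \emph{blocks} of $b+1$, and the blocks into \emph{epochs} of $L$. Ignore an incomplete last epoch.
\STATE The first user of each block, its \emph{probe}, reports through $V$ on arrival. Let $\widehat\mu_s\in\mathcal P$ minimize the total variation distance from $\mu V$ to the empirical law of the probe reports in epoch $s$.
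\STATE In each block of epoch $s$, the other $b$ users run a fresh copy of a listed scheme $\Gamma^s$. In case (N) it is fixed. In case (S) it is selected using $\widehat\mu_{s-3}$. In case (F) it is selected using $(\widehat\mu_{s-3},\widehat\mu_{s+3})$ and run at the end of epoch $s+3$.
\STATE Let $\widehat s$ maximize $\TV(\widehat\mu_{s-1},\widehat\mu_{s+1})$. Let $\widehat\theta=(\widehat P,\widehat Q)\in\Theta$ be closest to $(\widehat\mu_{\widehat s-2},\widehat\mu_{\widehat s+2})$.
\STATE For each block $j$ in an epoch $s$ with $|s-\widehat s|\le1$, compute $Z_j=\log\big(\Gamma^s_{\widehat Q}(\tau_j)/\Gamma^s_{\widehat P}(\tau_j)\big)$ from its scheme transcript $\tau_j$.
\STATE \textbf{Output:} $\widehat k=\lfloor(b+1)\widetilde\jmath\rfloor$, where $\widetilde\jmath$ is given by Algorithm~\ref{alg:tilt} with $h=b(R(\widehat\theta)-3\eta)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ub}
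Fix one of the cases (N), (S), (F), and let $E$ be $\Eni$, $\Eseq$ or $\Efull$ accordingly. Then $E>0$. For every $T\le\Delta$, each bound below is attained by an $\varepsilon$-LDP algorithm that is non-interactive in case (N), has retention $0$ in case (S), and has retention $T$ in case (F).
\begin{enumerate}
\item[(i)] Given a profile $R$ satisfying the chosen condition and $\eta_0>0$,
\[
\beta_\theta(\alpha)\le Ce^{-\alpha(R(\theta)-\eta_0)}+Cne^{-cT}\qquad\text{for all }\theta,\alpha.
\]
\item[(ii)] With a leading constant that does not depend on the family,
\[
\beta_\theta(\alpha)\le 6e^{-\alpha E/(6+3\varepsilon)}+Cne^{-cT}\qquad\text{for all }\theta,\alpha.
\]
\end{enumerate}
The constants $C,c>0$ depend only on $\Theta$ and $\varepsilon$, and in (i) also on $R$ and $\eta_0$.
\end{theorem}

\emph{Proof sketch.} Compactness reduces the family to finitely many schemes. Except with probability $Cne^{-cT}$, the probes locate the change to within one epoch and select suitable schemes near it. Given the probes, the blocks are independent, so Lemma~\ref{lem:tilt} applies. See Appendix~\ref{app:ub}.

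\subsection{Exact exponents and minimax rates}

\begin{theorem}[Main result]\label{thm:main}
Assume \eqref{eq:regime}. Under $\varepsilon$-LDP, a profile is achievable
\begin{enumerate}
\item[(a)] by non-interactive protocols if and only if it satisfies (N);
\item[(b)] with retention $w_n=o(A_n)$ if and only if it satisfies (S);
\item[(c)] with retention $w_n$ such that $A_n+\log n=o(w_n)$ if and only if it satisfies (F).
\end{enumerate}
In particular, the three minimax tail exponents are exactly $\Eni$, $\Eseq$ and $\Efull$.
\end{theorem}

Thus retention much shorter than the tolerance is worth no more than retention zero. Retention much longer than the tolerance and $\log n$ is worth as much as knowing both distributions.

For a single known pair, as in~\cite{yadav}, all three exponents equal $\De(P,Q)$. On a finite alphabet, the dynamic program of~\cite{ghazi} finds a mechanism attaining $\De$, and Theorem~\ref{thm:np} then attains this exponent with no margin.

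\begin{corollary}\label{cor:rates}
Assume \eqref{eq:regime} and fix $\beta\in(0,1/8]$. Let $\alpha^\star$ be the least tolerance for which some algorithm has $\sup_\theta\beta_\theta(\alpha^\star)\le\beta$. For non-interactive, retention-$0$ and unrestricted protocols, with $E=\Eni,\Eseq,\Efull$ respectively, all large $n$ satisfy
\[
\frac{\log(1/(4\beta))}{2E}-\frac12\ \le\ \alpha^\star\ \le\ \frac{(6+3\varepsilon)\log(12/\beta)}{E}+1 .
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:main}.

\section{Cost of Privacy on Large Alphabets}

Let $\mathcal X=\{1,\dots,d\}$ with $d$ even, let $U$ be uniform, and fix $0<\delta\le1/2$. Let $\Theta_{\mathrm{all}}$ consist of all pairs with $\TV(P,Q)\ge\delta$. Let $\Theta_{\mathrm{on}}$ be its subset with $P=U$, which models the onset of an anomaly. Let $\Theta_{\mathrm{off}}$ be its subset with $Q=U$, which models the end of one.

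\begin{theorem}\label{thm:large}
Fix $\varepsilon$ and $\delta$, and let $d\to\infty$. For both $\Theta_{\mathrm{all}}$ and $\Theta_{\mathrm{on}}$,
\[
\Eni\sim\frac{\delta^2\sinh^2(\varepsilon/2)}{d},\qquad
\Eseq\sim\frac{2\,\delta^2\sinh^2(\varepsilon/2)}{d}.
\]
On the other hand, for every even $d$,
\[
\Eseq(\Theta_{\mathrm{off}})=\Efull(\Theta_{\mathrm{off}})\ \ge\ \Efull(\Theta_{\mathrm{all}})=-\log\big(1-\delta^2\tanh^2(\varepsilon/2)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:large}. We note three consequences.

\smallskip
\noindent\textbf{Time reversal.} The families $\Theta_{\mathrm{on}}$ and $\Theta_{\mathrm{off}}$ are mirror images, so they are equally hard without privacy. With retention zero, Corollary~\ref{cor:rates} shows that the optimal tolerance grows linearly in $d$ for the first and stays bounded for the second.

\smallskip
\noindent\textbf{The value of feedback.} Feedback doubles the exponent even for $\Theta_{\mathrm{on}}$, where there is nothing to learn before the change.

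\smallskip
\noindent\textbf{Retention against accuracy.} For large $n$, Corollary~\ref{cor:conv} shows that error probability $\beta<1/4$ on $\Theta_{\mathrm{on}}$ requires
\[
\alpha+w+\tfrac12\ \ge\ (1-o(1))\,\frac{d\,\log(1/(4\beta))}{4\delta^2\sinh^2(\varepsilon/2)} .
\]
Dimension-free accuracy therefore needs a retention period at least linear in $d$.

\section{Conclusion}

We have characterized the achievable error tails and the minimax rates of locally private change-point localization for every compact family. When the distributions are unknown, the answer depends on how long users keep their data and on the direction of the change.

Some questions remain open. We do not determine the exact exponent when retention and tolerance have the same order. For an algorithm tuned to one tolerance, our bounds only place the best exponent between $E$ and $2E$. Finally, we have not optimized the dependence of the required margin on $\Theta$, and Algorithm~\ref{alg:fb} need not be efficient for large families.

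\appendix

\section{Non-Private Change-Point Detection}\label{app:np}

\subsection{Proof of Lemma~\ref{lem:tail}}

Let $Y$ be $\widehat k-k$ clipped to $\{0,\dots,m\}$. The hypotheses also hold trivially at $\alpha=-1$. The event $Y=a$ implies both $|\widehat k-k|>a-1$ and $|\widehat k-k-m|>m-a-1$. Therefore
\[
\PP(Y=a)\,\PP'(Y=a)\le K^2e^{-(m-2)R}\qquad(0\le a\le m).
\]
By data processing, $\BC(\PP,\PP')\le(m+1)Ke^{-(m-2)R/2}$. Taking logarithms gives the claim. \qed

\subsection{Proofs of Lemma~\ref{lem:tilt} and Theorem~\ref{thm:np}}

Bound the second maximum in Algorithm~\ref{alg:tilt} from below by its term $j=j^\star$. This gives
\[
2h(\widetilde\jmath-j^\star)\le\max_j\,[l(j)-l(j^\star)+h(j-j^\star)].
\]
Doing the same with the first maximum gives
\[
2h(j^\star-\widetilde\jmath)\le\max_j\,[l(j)-l(j^\star)-h(j-j^\star)].
\]
Hence
\[
e^{h|\widetilde\jmath-j^\star|}\le\max_jM_j,\qquad M_j=\exp\tfrac12\big(l(j)-l(j^\star)+h|j-j^\star|\big).
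\]
For $j\le j^\star$ we have $M_j=\prod_{i=j}^{j^\star-1}e^{(h+Z_i)/2}$. For $j\ge j^\star$ we have $M_j=\prod_{i=j^\star}^{j-1}e^{(h-Z_i)/2}$. By independence and the hypotheses, both
\[
1,M_{j^\star-1},M_{j^\star-2},\dots\qquad\text{and}\qquad K,M_{j^\star+1},M_{j^\star+2},\dots
\]
are nonnegative supermartingales. Ville's maximal inequality, applied to each, proves the lemma.

In Theorem~\ref{thm:np}, $\EE_Pe^{Z_i/2}=\EE_Qe^{-Z_i/2}=\BC(P,Q)=e^{-h/2}$, so the lemma applies with $K=1$. If $|\widehat k-k|>\alpha$, then $|\widetilde\jmath-k|\ge\alpha+1/2$. \qed

\section{Private Lower Bounds}\label{app:conv}

\subsection{Proof of Lemma~\ref{lem:tensor}}

For $g\in\mathcal C$, define
\[
\check\phi(g)=\inf\Big\{\sum_a\phi(g_a):\ g=\sum_ag_a\text{ is a finite sum with all }g_a\in\mathcal C\Big\}.
\]
Then $0\le\check\phi\le\phi$. Concatenating decompositions shows that $\check\phi$ is subadditive on $\mathcal C$. The decompositions of the constant function $1$ are exactly the mechanisms in $\We$, so $\check\phi(1)=\kappa(\phi)$.

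Fix the seed. Give each node $\tau$ of the protocol tree the value $v(\tau)=\prod_i\check\phi_i(g_i^\tau)$. If user $i$ speaks at $\tau$, her factors at the children of $\tau$ lie in $\mathcal C$ and sum to $g_i^\tau$. All other factors are unchanged. By subadditivity, $v(\tau)$ is at most the sum of the values of its children. Induction on the tree gives
\[
\prod_i\kappa(\phi_i)=v(\text{root})\le\sum_{\text{leaves }\tau}v(\tau)\le\sum_{\text{leaves }\tau}\prod_i\phi_i(g_i^\tau).
\]
Average over the seed. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

Write $B_\theta=\BC(\PP_{k,\theta},\PP_{k+m,\theta})$ and $I=\{k,\dots,k+m-1\}$. Integrating \eqref{eq:rect} gives
\begin{equation}\label{eq:B}
B_\theta=\sum_\tau g_0^\tau\prod_{i<k}P_\theta g_i^\tau\ \prod_{i\in I}\sqrt{P_\theta g_i^\tau\cdot Q_\theta g_i^\tau}\ \prod_{i\ge k+m}Q_\theta g_i^\tau .
\end{equation}

\emph{Point masses.} A linear functional $g\mapsto\mu g$, with $\mu$ a probability law, has $\kappa=1$. The functional $g\mapsto\sqrt{P_\theta g\cdot Q_\theta g}$ has $\kappa=e^{-\De(\theta)/2}$. Lemma~\ref{lem:tensor} gives $B_\theta\ge e^{-m\De(\theta)/2}$.

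\emph{Non-interactive protocols.} Let $W^i$ be the mechanism of user $i$. Then $B_\theta=\EE\prod_{i\in I}\BC(P_\theta W^i,Q_\theta W^i)$, with expectation over the seed. Jensen's inequality gives
\[
-2\log B_\theta\le\EE\sum_{i\in I}\Dh(P_\theta W^i,Q_\theta W^i).
\]
The $\pi$-average of the right side is at most $m\Phi(\pi)$.

\emph{Retention $w$.} Let $\pi$ be anchored at $P$. The likelihood ratio of $\PP_{k,\theta}$ to $\PP_{k+m,\theta}$ is $\prod_{i\in I}Q_\theta g_i^\tau/Pg_i^\tau$, and it does not change after time $k+m-1+w$. Since $B_\theta$ is the mean of its square root under $\PP_{k+m,\theta}$, stopping the protocol after that time leaves $B_\theta$ unchanged. The stopped protocol is still $\varepsilon$-LDP, and it has $g_i^\tau=1$ for $i\ge k+m+w$.

Put $G(g)=\prod_\theta(Q_\theta g)^{\pi_\theta}$ and $I'=\{i\le n:k+m\le i<k+m+w\}$. Applying H\"older's inequality to \eqref{eq:B} for the stopped protocol gives
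\[
\prod_\theta B_\theta^{\pi_\theta}\ \ge\ \sum_\tau g_0^\tau\prod_{i\notin I\cup I'}Pg_i^\tau\ \prod_{i\in I}\sqrt{Pg_i^\tau\cdot G(g_i^\tau)}\ \prod_{i\in I'}G(g_i^\tau).
\]
The functional used on $I$ has $\kappa=e^{-\Psi(\pi)/2}$ by definition. For every $W\in\We$, the Cauchy--Schwarz inequality gives
\[
\sum_yG(W_y)\ge\Big(\sum_y\sqrt{PW_y\cdot G(W_y)}\Big)^2\ge e^{-\Psi(\pi)},
\]
so $\kappa(G)\ge e^{-\Psi(\pi)}$. Since $|I'|\le w$, Lemma~\ref{lem:tensor} yields $\prod_\theta B_\theta^{\pi_\theta}\ge e^{-(m/2+w)\Psi(\pi)}$. \qed

\subsection{Proof of Corollary~\ref{cor:conv}}

Take $k=\Delta$ and $m=2\alpha+1$. No estimate is within $\alpha$ of both $k$ and $k+m$. By \eqref{eq:lecam},
\[
2\beta_\theta(\alpha)\ge1-\TV(\PP_{k,\theta},\PP_{k+m,\theta})\ge\tfrac12\exp\big(-\Dh(\PP_{k,\theta},\PP_{k+m,\theta})\big).
\]
For each prior allowed in the relevant case of Theorem~\ref{thm:conv}, some $\theta$ in its support has divergence at most the bound stated there. Optimize over these priors. \qed

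\section{Private Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:fb}}\label{app:fb}

The hypothesis guarantees that the mechanism in step~4 exists. At point masses it also gives $0\le R\le\varepsilon$.

Consider the potential $N(a)=(\sum_\theta a_\theta^\gamma)^{1/\gamma}$, which is at least $\max_\theta a_\theta$. Fix a step with weights $a$, prior $\pi$ and mechanism $W$. For each $y$, the numbers $\sqrt{P_\theta W_y\cdot Q_\theta W_y}$ lie between $\inf_xW_y(x)$ and $e^\varepsilon\inf_xW_y(x)$. Hence $\log u_\theta(y)$, as a function of $\theta$, lies in an interval of length $3\varepsilon/2$. Hoeffding's lemma gives
\[
\frac{N\big((a_\theta u_\theta(y))_\theta\big)}{N(a)}=\Big(\sum_\theta\pi_\theta u_\theta(y)^\gamma\Big)^{1/\gamma}\le e^{9\gamma\varepsilon^2/32}\prod_\theta u_\theta(y)^{\pi_\theta}.
\]
By the choice of $W$,
\[
\sum_y\prod_\theta u_\theta(y)^{\pi_\theta}=e^{(\pi R-\Psi(\pi,W))/2}\le e^{\gamma\varepsilon^2/8}.
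\]
So each step multiplies the sum of the potential over all histories by at most $e^{\gamma\varepsilon^2/2}$. The initial potential is $J^{1/\gamma}$.

At a complete transcript $\tau$ we have $a_\theta=e^{bR(\theta)/2}\sqrt{\Gamma_{P_\theta}(\tau)\Gamma_{Q_\theta}(\tau)}$. Summing over $\tau$ and taking logarithms gives
\[
\frac b2\big(R(\theta)-R_\Gamma(\theta)\big)\le\frac{\log J}{\gamma}+\frac{b\gamma\varepsilon^2}{2}\le\frac32\,\varepsilon\sqrt{b\log(J+1)} .
\]

For the converse, let $\phi(g)=\prod_\theta(P_\theta g\cdot Q_\theta g)^{\pi_\theta/2}$, so that $\kappa(\phi)=e^{-\Psi(\pi)/2}$. H\"older's inequality and Lemma~\ref{lem:tensor} give
\[
\prod_\theta\BC(\Gamma_{P_\theta},\Gamma_{Q_\theta})^{\pi_\theta}\ge\sum_\tau g_0^\tau\prod_{i=1}^b\phi(g_i^\tau)\ge e^{-b\Psi(\pi)/2}.
\]
This is the inequality $\pi R_\Gamma\le\Psi(\pi)$. \qed

\subsection{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

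Put $\Lambda=e^\varepsilon-1$ and $\delta_0=\min_\theta\TV(P_\theta,Q_\theta)>0$. As in~\cite{yadav}, every $g\in\mathcal C$ satisfies $|\mu g-\mu'g|\le\Lambda\,\TV(\mu,\mu')\inf g$. Consequently, for a scheme of length $b$,
\begin{equation}\label{eq:lip}
\big|\log\Gamma_\mu(\tau)-\log\Gamma_{\mu'}(\tau)\big|\le b\Lambda\,\TV(\mu,\mu').
\end{equation}
In particular, every rate $R_\Gamma$ is $2\Lambda$-Lipschitz on $\Theta$.

We describe what the protocol can learn before it queries a user by a map $\iota$ on $\Theta$. It is constant in case (N), equals $P_\theta$ in case (S), and equals $\theta$ in case (F). Its level sets are compact, and we call them \emph{cells}. Given $R$ and $\eta$, a scheme is \emph{good at $\theta$} if $R_\Gamma(\theta)>R(\theta)-\eta$.

\subsubsection*{Step 1: The probe mechanism}

For every $r>0$ there are $V\in\We$ and $\zeta>0$ such that
\begin{equation}\label{eq:probe}
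\mu,\mu'\in\mathcal P,\quad \TV(\mu V,\mu'V)\le2\zeta\quad\Longrightarrow\quad\TV(\mu,\mu')<r .
\end{equation}
Indeed, the pairs in $\mathcal P^2$ at distance at least $r$ form a compact set. Each is distinguished by randomized response applied to the indicator of some set, and the same mechanism distinguishes all nearby pairs. So finitely many mechanisms suffice. Let $V$ choose one uniformly and report its index and its output. The continuous function $\TV(\mu V,\mu'V)$ is then positive on the compact set, which gives $\zeta$.

Taking $r=\delta_0$ and using \eqref{eq:lecam} shows that $\Eni\ge4\zeta^2>0$.

\subsubsection*{Step 2: A good scheme for each cell}

For part (i), use the given $R$ and put $\eta=\eta_0/5$. For part (ii), use the constant profile $R=E/(2+\varepsilon)<1$ and put $\eta=R/12$.

Fix a cell. By the Lipschitz bound and the uniform continuity of $R$, the cell has a finite subset $\Theta_0$ with the following property: any scheme with $R_\Gamma>R-\eta/2$ on $\Theta_0$ is good on the whole cell.

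We use the following form of the minimax theorem. Suppose that vectors $v_W\in\mathbb R^{\Theta_0}$ satisfy $\sup_W\pi v_W\ge\pi R$ for every prior on $\Theta_0$. Then some finite convex combination of them exceeds $R-\eta/2$ in every coordinate, and its weights can be taken rational. Otherwise, a hyperplane separating their convex hull from that open orthant would give a prior with $\sup_W\pi v_W\le\pi R-\eta/2$.

\emph{Part (i).} In cases (S) and (F), every prior on $\Theta_0$ satisfies $\pi R\le\Psi(\pi)$, so Theorem~\ref{thm:fb} with large $b$ provides the scheme. In case (N), apply the minimax theorem to $v_W(\theta)=\Dh(P_\theta W,Q_\theta W)$. Using the resulting mechanisms in their rational proportions gives a non-interactive scheme, whose rate is the convex combination.

\emph{Part (ii).} We find a scheme of length one. Let $v_W(\theta)=2-2\BC(P_\theta W,Q_\theta W)$. Then
\begin{equation}\label{eq:bm}
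\KL(P_\theta W\|Q_\theta W)\le(2+\varepsilon)\,v_W(\theta).
\end{equation}
This known inequality~\cite{birge} follows by averaging
\[
x\log x-x+1\le(2+\log_+x)(\sqrt x-1)^2
\]
under $Q_\theta W$, with $x\le e^\varepsilon$ the likelihood ratio. To check the last display, put $x=s^2$. The right side minus the left side is $3s^2-4s+1-2s^2\log s$ for $s\le1$, and $3s^2-4s+1-2(2s-1)\log s$ for $s\ge1$. Each expression is convex on its range and vanishes together with its derivative at $s=1$.

By \eqref{eq:kl} and \eqref{eq:bm}, in all three cases every prior on $\Theta_0$ satisfies $E\le(2+\varepsilon)\sup_W\pi v_W$. Apply the minimax theorem. Let $W'$ choose a mechanism according to the resulting weights and report its index and its output. Then $W'\in\We$, and $v_{W'}$ is the convex combination. Since $\Dh\ge2-2\BC$, this single mechanism is good on the cell.

\subsubsection*{Step 3: Selecting a scheme}

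For $z\in\iota(\Theta)$, consider the scheme built for the cell $\iota^{-1}(z)$. The set of $\theta$ at which it is not good is compact, and its image under $\iota$ misses $z$. Let $O_z$ be the complement of that image in $\iota(\Theta)$. It is an open neighborhood of $z$, and the scheme is good at every $\theta$ with $\iota(\theta)\in O_z$.

Take a finite subcover, and list the corresponding schemes. Choose $r>0$ so small that:
\begin{itemize}
\item every subset of $\iota(\Theta)$ of diameter at most $2r$ lies in one member of the subcover;
\item $4r\le\delta_0$ and $4\Lambda r\le\eta$;
\item $R$ differs by at most $\eta$ between pairs at distance at most $2r$.
\end{itemize}
The first property holds for small $r$ by the Lebesgue number lemma.

Given an estimate $\widehat z$ of $\iota(\theta)$, select a listed scheme whose set $O_z$ contains all points of $\iota(\Theta)$ within distance $r$ of $\widehat z$. If the estimate has error less than $r$, the selected scheme is good at $\theta$.

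In part (ii) all listed schemes have length $b=1$. In part (i), replace each by independent repetitions of itself, which preserves its rate. We may thus assume a common length $b\ge\varepsilon/\eta$.

Finally, take $V$ and $\zeta$ from \eqref{eq:probe} for this $r$, and put $L=\lfloor T/(6(b+1))\rfloor$. If $L=0$, the theorem is trivial once $C$ is large enough, so assume $L\ge1$. Each user speaks at most once, through a mechanism in $\We$, so the protocol is $\varepsilon$-LDP. In case (F), a user waits less than four epochs, which is less than $T$.

\subsubsection*{Step 4: Coarse localization}

Fix $\theta=(P,Q)$ and $k\in\mathcal K$. Let $s^\star$ and $j^\star$ be the epoch and the block containing user $k$. Six epochs contain at most $\Delta$ users, so the epochs $s^\star-5,\dots,s^\star+5$ all exist.

Let $\mathcal G$ be the event that $\TV(\widehat\mu_s,P)<r$ for all $s<s^\star$ and $\TV(\widehat\mu_s,Q)<r$ for all $s>s^\star$. By \eqref{eq:probe}, it holds whenever the empirical probe law is within $\zeta$ of its mean in each of these epochs. If $V$ has $q$ outputs, Hoeffding's inequality and a union bound give
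\[
\PP(\mathcal G^c)\le n2^qe^{-2L\zeta^2}\le Cne^{-cT}.
\]

On $\mathcal G$, the statistic in step~5 of Algorithm~\ref{alg:main} exceeds $\delta_0-2r\ge2r$ at $s=s^\star$. It is below $2r$ whenever $|s-s^\star|\ge2$. Hence $|\widehat s-s^\star|\le1$. The epochs $\widehat s-2$ and $\widehat s+2$ lie on opposite sides of $s^\star$, so $\widehat\theta$ is within $2r$ of $\theta$.

The three epochs used in step~6 include $s^\star$, and each satisfies $|s-s^\star|\le2$. For each of them $s-3<s^\star<s+3$, so its scheme is good at $\theta$.

\subsubsection*{Step 5: Fine localization}

Let $K=1$ if $b=1$, and $K=e^{b\varepsilon}$ otherwise. We claim that
\begin{equation}\label{eq:master}
\beta_\theta(\alpha)\le(1+K)\,e^{bR(\theta)}\exp\Big(-\frac{b}{b+1}\,\alpha\,(R(\theta)-4\eta)\Big)+Cne^{-cT}.
\end{equation}
This is trivial if $R(\theta)\le4\eta$, so assume $R(\theta)>4\eta$.

Condition on all probe reports, and suppose that $\mathcal G$ holds. This fixes $\widehat s$, $\widehat\theta$, $h$ and all selected schemes. The other users are independent of the probes, so the block transcripts are conditionally independent. Moreover,
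\[
0<b(R(\theta)-4\eta)\le h\le b(R(\theta)-2\eta).
\]

Consider a block $j$ used in step~6, with scheme $\Gamma$. By \eqref{eq:lip}, its score differs from $\log(\Gamma_Q(\tau_j)/\Gamma_P(\tau_j))$ by at most $4b\Lambda r\le b\eta$. If $j<j^\star$, then $\tau_j\sim\Gamma_P$, and
\[
\EE e^{Z_j/2}\le e^{b\eta/2}\,\BC(\Gamma_P,\Gamma_Q)\le e^{-b(R(\theta)-2\eta)/2}\le e^{-h/2}.
\]
In the same way, $\EE e^{-Z_j/2}\le e^{-h/2}$ for $j>j^\star$.

If $b=1$, this also holds for $j=j^\star$, since the last user of that block has law $Q$. In general $|Z_{j^\star}|\le b\varepsilon$ and $h\le b\varepsilon$, so $\EE e^{-Z_{j^\star}/2}\le e^{b\varepsilon}e^{-h/2}$. Thus Lemma~\ref{lem:tilt} applies with the stated $K$.

Since $|\widehat k-k|\le(b+1)(|\widetilde\jmath-j^\star|+1)$, the conditional error probability is at most $(1+K)e^he^{-h\alpha/(b+1)}$. This proves \eqref{eq:master}.

In part (i), $R\le\varepsilon\le b\eta$ gives $\frac b{b+1}(R-4\eta)\ge R-5\eta=R-\eta_0$. In part (ii), the prefactor is $2e^R<6$, and the exponent is $(R-4\eta)/2=E/(6+3\varepsilon)$. \qed

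\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}}\label{app:main}

\emph{Necessity.} Suppose that $R$ is achievable. Take $k=\Delta_n$ and $m=\lfloor A_n\rfloor$, so that $k+m\in\mathcal K$ for large $n$. Lemma~\ref{lem:tail}, with $K=e^{o(m)}$, gives
\[
\Dh(\PP_{k,\theta},\PP_{k+m,\theta})\ge mR(\theta)-o(m)
\]
for every $\theta$. Average over a fixed prior, apply the relevant case of Theorem~\ref{thm:conv}, and divide by $m$. In case (b), $w_n/m\to0$. In the limit we obtain (N), (S) or (F).

\emph{Sufficiency.} Apply Theorem~\ref{thm:ub}(i) with $T=\Delta_n$ in cases (a) and (b), and with $T=\min(\Delta_n,w_n)$ in case (c). Then $A_n+\log n=o(T)$. For fixed $\eta_0$ and large $n$, we therefore have $ne^{-cT}\le e^{-\varepsilon A_n}$ and $2C\le e^{\eta_0A_n}$. Since $R\le\varepsilon$,
\[
\beta_\theta(\alpha)\le\exp\big(-\alpha R(\theta)+2\eta_0A_n\big)\qquad(\theta\in\Theta,\ 0\le\alpha\le A_n).
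\]
Let $\eta_0$ tend to zero sufficiently slowly with $n$.

\emph{The corollary.} For large $n$, we have $n-2\Delta_n\ge E^{-1}\log(1/(4\beta))$. Corollary~\ref{cor:conv} then excludes every $\alpha$ with $2\alpha+1<E^{-1}\log(1/(4\beta))$. For the upper bound, use Theorem~\ref{thm:ub}(ii) with $T=\Delta_n$, whose second term is eventually below $\beta/2$. \qed

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}

Put $\sigma=\sinh(\varepsilon/2)$ and $c_\varepsilon=\tanh(\varepsilon/2)$. Implied constants depend only on $\varepsilon$ and $\delta$.

\subsection{Long retention and the family $\Theta_{\mathrm{off}}$}

Randomized response applied to the indicator of $\{x:P(x)\ge Q(x)\}$ multiplies total variation by $c_\varepsilon$. As noted in~\cite{yadav}, \eqref{eq:lecam} then gives
\begin{equation}\label{eq:binary}
\De(P,Q)\ge-\log\big(1-c_\varepsilon^2\,\TV(P,Q)^2\big).
\end{equation}
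Equality holds when $P=(\frac{1+\delta}2,\frac{1-\delta}2)$ and $Q=(\frac{1-\delta}2,\frac{1+\delta}2)$ are supported on two symbols. Indeed, on two inputs every column in $\mathcal C$ is a nonnegative combination of $(e^\varepsilon,1)$ and $(1,e^\varepsilon)$. Every mechanism is therefore a post-processing of randomized response, whose outputs have $\BC^2=1-c_\varepsilon^2\delta^2$. This determines $\Efull(\Theta_{\mathrm{all}})$.

Anchored priors on $\Theta_{\mathrm{off}}$ are point masses, so $\Eseq=\Efull$ for that family. The stated inequality follows from $\Theta_{\mathrm{off}}\subset\Theta_{\mathrm{all}}$.

\subsection{Upper bounds on the exponents for $\Theta_{\mathrm{on}}$}

Let $z$ be uniform on the vectors in $\{\pm1\}^d$ with sum zero. Put $Q_z=U+2\delta z/d$, and let $\pi$ be the law of $(U,Q_z)$. This is an anchored prior on $\Theta_{\mathrm{on}}$.

Fix $W\in\We$ and an output $y$, and let $f=W_y/UW_y$. Under $U$, the function $f$ has mean one and takes values in $[u,e^\varepsilon u]$, where $u=\min f$. Hence
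\[
\operatorname{Var}_U(f)\le(e^\varepsilon u-1)(1-u)\le\sigma^2 .
\]
The variable $t_y=Q_zW_y/UW_y-1=\frac{2\delta}d\sum_xz_xf(x)$ satisfies $1+t_y\in[e^{-\varepsilon},e^\varepsilon]$ and
\[
\EE t_y=0,\qquad \EE t_y^2=\frac{4\delta^2\operatorname{Var}_U(f)}{d-1}\le\frac{4\delta^2\sigma^2}{d-1},\qquad \EE|t_y|^3=O(d^{-3/2}).
\]
The second moment uses $\EE z_xz_{x'}=-1/(d-1)$ for $x\ne x'$. The third follows from Hoeffding's inequality for sampling without replacement~\cite{hoeffding}. It applies because $1+t_y/(2\delta)$ is the mean of $f\in[0,e^\varepsilon]$ over a random half of the alphabet.

By \eqref{eq:kl} and Taylor's formula,
\[
\Psi(\pi,W)\le\sum_yUW_y\,\EE[-\log(1+t_y)]\le\frac{2\delta^2\sigma^2}d+O(d^{-3/2}).
\]
For the non-interactive bound, apply Jensen's inequality under the midpoint of $UW$ and $Q_zW$:
\[
\Dh(UW,Q_zW)\le\sum_yUW_y\Big(1+\frac{t_y}2\Big)\log\frac{(1+t_y/2)^2}{1+t_y}=\sum_yUW_y\Big(\frac{t_y^2}4+O(|t_y|^3)\Big).
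\]
Thus $\Phi(\pi)\le\delta^2\sigma^2/d+O(d^{-3/2})$. All these estimates are uniform in $W$.

\subsection{Lower bounds on the exponents for $\Theta_{\mathrm{all}}$}

Let $\nu$ be the law of a vector $\xi$ with $d$ independent coordinates. Each coordinate equals $(e^\varepsilon-1)/2$ with probability $1/(1+e^\varepsilon)$, and $(e^{-\varepsilon}-1)/2$ otherwise. It has mean zero and variance $\sigma^2$. Define
\[
W^\star(\xi|x)=\nu(\xi)(1+\xi_x).
\]
The two possible values of $1+\xi_x$ have ratio $e^\varepsilon$, so $W^\star\in\We$. This mechanism is optimized unary encoding~\cite{wang}.

Let $M$ be the moment generating function of one coordinate under $\nu$. For every law $\mu$ on $\mathcal X$ and every $a$ with $\|a\|_\infty\le2/d$,
\begin{align}
\log\EE_{\mu W^\star}e^{\langle a,\xi\rangle}
&=\sum_x\log M(a_x)+\log\Big(1+\sum_x\mu(x)\frac{M'(a_x)}{M(a_x)}\Big)\notag\\
&=\frac{\sigma^2}2\|a\|_2^2+\sigma^2\langle a,\mu\rangle+O(d^{-2}).\label{eq:mgf}
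\end{align}

Let $\pi$ be a prior on $\Theta_{\mathrm{all}}$ anchored at $P$. Take vectors $a_\theta$ with $\|a_\theta\|_\infty\le2/d$, and write bars for $\pi$-averages. H\"older's inequality with weights $1/2$ and $(\pi_\theta/2)_\theta$ gives
\begin{equation}\label{eq:var}
\Psi(\pi,W^\star)\ge-\log\EE_{PW^\star}e^{\langle\bar a,\xi\rangle}-\sum_\theta\pi_\theta\log\EE_{Q_\theta W^\star}e^{-\langle a_\theta,\xi\rangle}.
\end{equation}
Choose $s_\theta\in\{\pm1\}^d$ with $\langle s_\theta,Q_\theta-P\rangle=2\TV(P,Q_\theta)\ge2\delta$.

\emph{Non-interactive protocols.} Apply \eqref{eq:mgf} and \eqref{eq:var} to a point mass, with $a_\theta=\delta s_\theta/d$. For every $\theta\in\Theta_{\mathrm{all}}$, this gives
\[
\Dh(P_\theta W^\star,Q_\theta W^\star)\ge\frac{2\delta^2\sigma^2}d-\frac{\delta^2\sigma^2}d-O(d^{-2}).
\]
Since $W^\star$ does not depend on $\theta$, we get $\Eni\ge\delta^2\sigma^2/d-O(d^{-2})$.

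\emph{Short retention.} Suppose first that $\TV(P,\bar Q)>d^{-1/4}$. A geometric mean is at most the arithmetic mean, so \eqref{eq:binary} gives
\[
\Psi(\pi)\ge\De(P,\bar Q)\ge c_\varepsilon^2d^{-1/2}.
\]
This exceeds $2\delta^2\sigma^2/d$ for large $d$.

Otherwise, take $a_\theta=2\delta(s_\theta-\bar s)/d$. Then $\bar a=0$ and $\sum_\theta\pi_\theta\|a_\theta\|_2^2\le4\delta^2/d$. Also,
\[
\sum_\theta\pi_\theta\langle s_\theta-\bar s,Q_\theta\rangle=\sum_\theta\pi_\theta\langle s_\theta,Q_\theta-P\rangle-\langle\bar s,\bar Q-P\rangle\ge2\delta-2d^{-1/4}.
\]
Now \eqref{eq:mgf} and \eqref{eq:var} give
\[
\Psi(\pi)\ge\frac{2\delta\sigma^2}d\big(2\delta-2d^{-1/4}\big)-\frac{2\delta^2\sigma^2}d-O(d^{-2})=\frac{2\delta^2\sigma^2}d-O(d^{-5/4}).
\]
Both cases are uniform in $\pi$, so this bounds $\Eseq(\Theta_{\mathrm{all}})$ from below.

Finally, $\Theta_{\mathrm{on}}\subset\Theta_{\mathrm{all}}$, so each exponent for $\Theta_{\mathrm{all}}$ is at most the corresponding exponent for $\Theta_{\mathrm{on}}$. The upper and lower bounds therefore determine both. \qed

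\end{document}
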